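\documentclass[10pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{setting}{Setting}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Stretched-Exponential Gains from Feedback and the Remainder of the\\ Sphere-Packing Bound above the Critical Rate}
\author{Claude}
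\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider fixed-length coding with noiseless feedback over a finite discrete memoryless channel, at a rate $R$ strictly between the critical rate and capacity. Write the optimal error probability as $\exp(-n\Esp(R)-\Delta_n)$. Without feedback the corresponding remainder has order $\log n$. We show that with feedback it can be a power of $n$, and we determine the power for every such channel and rate. The answer depends on the zeros of a single-letter gap function. If there are at most two zeros and each is quadratic, then $\Delta_n=\Theta(\log n)$. Otherwise, which happens at no more than finitely many rates for each channel, $\Delta_n=n^{\theta+o(1)}$ for an explicit $\theta\in(0,\frac12]$, and $\Delta_n=\Theta(n^\theta)$ if the channel is strictly positive. In all cases $\Delta_n=O(\sqrt n)$, and the exponent $\frac12$ cannot be lowered. For a class of additive-noise channels we show that $\Delta_n\sim c\,n^{1/3}$ and compute $c$. The converse replaces the fixed generator of a subadditive $(G,f)$-divergence by one that changes with the remaining blocklength.
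\end{abstract}

\section{Introduction}
The sphere-packing bound of Shannon, Gallager and Berlekamp \cite{SGB} is the basic converse for channel coding below capacity. Between the critical rate and capacity it is very accurate: the best code without feedback has error probability within a polynomial factor of $e^{-n\Esp(R)}$ \cite{AWrc,NakA}. Noiseless feedback leaves the exponent unchanged in this range \cite{Augustin,NakA,NakB}. The proofs of that fact, however, lose a factor $\exp(O(n^{2/3}\log n))$ or more. They do not say whether a superpolynomial loss comes from the method or reflects a real advantage of feedback.

Our starting point is the work of Abin, Zinati, Gohari, Yassaee and Mojahedian \cite{AZGYM} on divergences $G(D_f)$ that are subadditive over products. They extend the sphere-packing argument from the generator $x^s$ to modulated generators $x^s\psi(\log x)$, and ask whether a nonconstant $\psi$ meets their hypotheses. None does (Proposition~\ref{prop:rigid}). We find that modulation becomes useful once it may depend on the channel and on the number of channel uses that remain. It then measures how much feedback can gain, and the gain can be superpolynomial.

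\subsection*{The gap function and the remainder}
Let $E_0$ be Gallager's function, maximized over the input distribution, and let $R$ lie strictly between the critical rate and capacity. The gap
\[
H(\rho)=\Esp(R)+\rho R-E_0(\rho)
\]
is nonnegative, and its zeros are the optimal orders in the sphere-packing bound. We study the remainder
\[
\Delta_n=-\log\epsilon_{\mathrm{fb}}(n,R)-n\Esp(R),
\]
where $\epsilon_{\mathrm{fb}}$ is the least error probability with feedback. To a zero of order $m$ we assign the number
\[
\frac{m-2}{2m-2}\quad\text{if it is the smallest or the largest zero},\qquad\qquad
\frac{m-1}{2m-1}\quad\text{otherwise}.
\]
Let $\theta$ be the largest of these numbers, with $\theta=\frac12$ if the zeros are not isolated. Theorem~\ref{thm:main} shows that $\Delta_n=\Theta(\log n)$ if $\theta=0$, and $\Delta_n=n^{\theta+o(1)}$ if $\theta>0$. In particular, three quadratic zeros give $\Delta_n=\Theta(n^{1/3})$. The sphere-packing bound with a polynomial prefactor is therefore false with feedback.

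The case of three zeros explains the mechanism. The encoder has three ways of signaling with the same exponent at rate $R$. One is best at slightly higher rates, and another is best at slightly lower rates. The encoder begins with the third and follows its own progress through the feedback link. When it is ahead or behind by $w$ nats, it switches, and gains a factor $e^{-cw}$. The probability of staying within $w$ nats throughout is about $e^{-cn/w^2}$. These two terms balance at $w=n^{1/3}$.

\subsection*{Time-varying generators}
The converse uses the concave generators
\[
f_\tau(x)=\min_{0\le s\le1}x^se^{g_\tau(s)},
\]
where $\tau$ is the remaining blocklength. The local order of $f_\tau$ depends on the likelihood ratio. So the preferred output distribution depends on the message, whereas a converse must use one distribution for all messages. We divide time into blocks that end before the local order has changed much. An encoder can force a block to end early only by using poor inputs or by producing atypical outputs. In either case the gain to the converse pays for announcing the end of the block.

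\subsection*{Applications}
For additive-noise channels in which the transmitter selects one of three noise laws with equal exponents, we compute the limit of $\Delta_n/n^{1/3}$ (Theorem~\ref{thm:const}). Nine inputs and three outputs suffice. We also construct finite channels with $\theta=\frac13,\frac25,\frac37,\dots$ (Theorem~\ref{thm:all}), so the exponent in our general bound $\Delta_n=O(\sqrt n)$ is optimal. We do not determine the leading constant of $\Delta_n$ for general channels, and we make no claim at or below the critical rate.

\subsection*{Related work}
Dobrushin \cite{Dob} proved the sphere-packing bound with feedback for symmetric channels. Haroutunian \cite{Har} gave a bound for all channels whose exponent is in general larger. Augustin \cite{Augustin} sketched a proof of the sphere-packing exponent for all channels, and Nakibo\u{g}lu \cite{NakA,NakB} gave complete proofs. The closest result to ours is \cite[Theorem~1]{NakB}, which implies $\Delta_n=O(n^{2/3}\log n)$. From these works we take the idea of changing the order from one subblock to the next and averaging the output distribution over the choices.

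Altu\u{g} and Wagner refined the prefactors without feedback \cite{AWrc,AWsp}. They also proved that feedback does not change the order of the prefactor for Gallager-symmetric channels \cite{AWsym}; see \cite{NakC} for other symmetry hypotheses. For recent work on the feedback exponent itself, see \cite{FL}.

Our codes let each message choose its input distribution according to its own accumulated information density. This idea is the timid/bold coding of Wagner, Shende and Altu\u{g} \cite{WSA}. They used it to improve the second-order rate, at a fixed error probability, when capacity-achieving inputs have different variances. Here the choice is among different orders $\rho$. The small-deviation estimate in Theorem~\ref{thm:const} is Mogul'skii's \cite{Mog}, and a constant of the same form occurs for branching random walks \cite{FZ}. We also use the random-coding union bound and the hypothesis-testing converse in the manner of \cite{PPV}.

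\subsection*{Organization}
Section~\ref{sec:gap} introduces the gap function. Section~\ref{sec:main} states the main theorem and derives it from an achievability bound and a converse. Section~\ref{sec:app} contains the applications. The longer proofs are in the appendices.

\subsection*{Notation}
All alphabets are finite and all logarithms are natural. We write $(u)_+=\max\{u,0\}$. For a set $\cS$ of real numbers, $|\cS|$ is its Lebesgue measure and $\operatorname{conv}\cS$ is its convex hull. For a finite set or a word, $|\cdot|$ is its size or length. Primes on functions that carry a time index denote derivatives in the order. The letters $c$ and $C$ denote positive constants that do not depend on the blocklength and may change from line to line.

\section{The gap function}\label{sec:gap}

\begin{setting}\label{set}
Let $W$ be a channel from $\cX$ to $\cY$ with capacity $\mathsf C$. An $(n,R)$ feedback code has $M=\lceil e^{nR}\rceil$ equally likely messages, and its input at time $t$ is a function of the message and of $y^{t-1}$. Let $\epsilon_{\mathrm{fb}}(n,R)$ be the least average error probability of such a code. Put
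\[
E_0(\rho)=\max_p\Big[-\log\sum_y\Big(\sum_xp(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big],\qquad
\Esp(R)=\sup_{\rho\ge0}\,[E_0(\rho)-\rho R].
\]
The critical rate $R_{\mathrm{cr}}$ is the infimum of the rates at which this supremum is attained in $[0,1]$. It is at least $R_\infty=\lim_{\rho\to\infty}E_0(\rho)/\rho$. We fix $R_{\mathrm{cr}}<R<\mathsf C$ and write
\[
E=\Esp(R)>0,\qquad H(\rho)=E+\rho R-E_0(\rho),\qquad \Delta_n=-\log\epsilon_{\mathrm{fb}}(n,R)-nE.
\]
\end{setting}

The order $s=\rho/(1+\rho)$ has a compact range, which is convenient for the converse.

\begin{definition}
For $s\in[0,1]$ and a distribution $q$ on $\cY$, let
\begin{equation}\label{eq:h}
h_x(s,q)=\log\sum_{y:\,W(y|x)>0}W(y|x)^{1-s}q(y)^s+(1-s)E+sR,\qquad h(s)=\max_q\min_xh_x(s,q).
\end{equation}
We call $h$ the gap function. We denote its zero set by $\cZ$ and a maximizing distribution by $q_s$.
\end{definition}

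The equality of the R\'enyi capacity and the R\'enyi radius \cite{Csi,NakD} gives
\begin{equation}\label{eq:hH}
h(s)=(1-s)H\Big(\frac{s}{1-s}\Big)\quad(s<1),\qquad h(1)=R-R_\infty>0.
\end{equation}
Thus $h$ is continuous and nonnegative, and its minimum is zero. In the notation of \cite{AZGYM}, for $0<s<1$ we have $h(s)=(1-s)E+sR-\max_pI_{G,f}(X;Y)$, with $G(x)=-\log(1-x)$ and $f(x)=1-x^{1-s}$.

\begin{lemma}\label{lem:zeros}
Under Setting~\ref{set}, the following hold.
\begin{enumerate}
\item $\cZ$ is a finite union of points and closed intervals, and $\cZ\subset(0,\frac12)$.
\item If $\cZ$ is finite, each $a\in\cZ$ has a well-defined order
\[
m_a=\lim_{d\downarrow0}\frac{\log\min\{h(a-d),h(a+d)\}}{\log d}\in[2,\infty].
\]
\item Suppose $\cZ$ is finite. Call $a$ \emph{sharp} if $m_a<\infty$ and $\min\{h(a-d),h(a+d)\}=\Theta(d^{m_a})$. Every zero of order $2$ is sharp. If $W$ is strictly positive, every zero is sharp.
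\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:zeros}.
\end{proof}

\begin{definition}\label{def:theta}
The smallest and largest points of a finite set are called extreme, and the others interior. If $\cZ$ is finite, put
\begin{equation}\label{eq:theta}
\theta=\max_{a\in\cZ}\theta_a,\qquad
\theta_a=\frac{m_a-2}{2m_a-2}\ \text{ for extreme }a,\qquad
\theta_a=\frac{m_a-1}{2m_a-1}\ \text{ for interior }a,
\end{equation}
where $\theta_a=\frac12$ if $m_a=\infty$. If $\cZ$ is infinite, put $\theta=\frac12$.
\end{definition}

\begin{remark}\label{rem:verify}
In examples we choose $E,R>0$ first. Suppose the function \eqref{eq:h} has minimum zero and is positive on $[\frac12,1]$. Then $E=\Esp(R)$ by \eqref{eq:hH}. By continuity the optimal $\rho$ remains below $1$ at nearby rates, so $R_{\mathrm{cr}}<R<\mathsf C$.
\end{remark}

\section{The remainder of the sphere-packing bound}\label{sec:main}

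\begin{theorem}\label{thm:main}
Under Setting~\ref{set}, $\Delta_n=O(\sqrt n)$. Moreover:
\begin{enumerate}
\item If $\theta=0$, that is, if $h$ has at most two zeros and each has order $2$, then $\Delta_n=\Theta(\log n)$.
\item If $\theta>0$, then $\Delta_n=n^{\theta+o(1)}$. If in addition $\cZ$ is infinite or all zeros are sharp, then $\Delta_n=\Theta(n^\theta)$. This additional condition holds whenever $W$ is strictly positive.
\end{enumerate}
\end{theorem}

Without feedback the optimal error probability is $n^{-\Theta(1)}e^{-nE}$ \cite{AWrc,NakA}, so the theorem has the following consequence.

\begin{corollary}
Under Setting~\ref{set}, feedback lowers the optimal error probability by more than a polynomial factor if and only if $h$ has at least three zeros or has a zero of order greater than $2$.
\end{corollary}

\begin{remark}
For a fixed channel, $\theta>0$ at no more than finitely many rates in $(R_{\mathrm{cr}},\mathsf C)$. Indeed, $\Esp$ is definable in an o-minimal structure (Appendix~\ref{app:zeros}), so it is twice continuously differentiable outside a finite set \cite{vdD}. At any other rate, put $\rho^*=-\Esp'(R)$. For small $|x|$ we have $H(\rho)\ge\Esp(R)-\Esp(R+x)-\rho x\ge(\rho^*-\rho)x-Cx^2$. Hence $H$ has one zero, of order $2$.
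\end{remark}

\subsection{Achievability}
For small $\gamma>0$, the set $\cS_\gamma=\{\rho\ge0:H(\rho)\le\gamma\}$ is a compact subset of $(0,1)$. Let $[\rho_-,\rho_+]$ be its convex hull. Let $\chi$ be the convex $C^1$ function on this interval with $\chi''=\one_{\cS_\gamma}$ in the distributional sense and $\chi(\rho_\pm)=0$. Put $\sM(\gamma)=-\min\chi$. Then
\begin{equation}\label{eq:M}
\sM(\gamma)\ge|\cS_\gamma|^2/8.
\end{equation}
To see this, start at a median of $\cS_\gamma$ and move in a direction in which $\chi$ does not decrease. On the way to the endpoint, $\chi$ rises by at least $\frac12(|\cS_\gamma|/2)^2$.

\begin{proposition}\label{prop:ach}
Under Setting~\ref{set}, there are $\gamma_0,C_1>0$ such that $\Delta_n\ge n\gamma$ whenever $0<\gamma\le\gamma_0$ and $\sM(\gamma)\ge C_1n\gamma^2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{Converse}
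A \emph{strategy} is a sequence of maps $x_t(y^{t-1})$. It gives an output word $\mathbf y=y^t$ the probability $P(\mathbf y)=\prod_{i\le t}W(y_i|x_i(y^{i-1}))$. For a subprobability distribution $Q$ on $\cY^\tau$, define
\[
\Omega_\tau(z,Q)=\min_{\text{strategies}}\ \sum_{\mathbf y\in\cY^\tau}\min\{e^{\tau E}P(\mathbf y),\,e^{z+\tau R}Q(\mathbf y)\}.
\]
Each message of a feedback code is a strategy. Bound the inner minimum by its second entry on the decoding set of the message, and by its first entry elsewhere. Averaging over the messages gives
\begin{equation}\label{eq:meta}
\Omega_n(z,Q)\le e^{-\Delta_n}+e^z\qquad\text{for all }z\text{ and }Q.
\end{equation}

The next lemma takes the place of subadditivity. It bounds an order-$s$ Hellinger integral from below using only words on which the log-likelihood ratio changes little.

\begin{lemma}\label{lem:block}
There are $w_0,C_0>0$ with the following property. For every $s\in[0,1]$ and $w\ge w_0$ there is a subprobability distribution $Q$ on the set of words with length in $[1,w^2]$, such that every strategy admits a prefix-free set $\cG$ of such words and numbers $\beta(\mathbf y)\in[-w,w]$ satisfying, with $t=|\mathbf y|$,
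\begin{gather}
e^{tR}Q(\mathbf y)\ge e^{tE+\beta(\mathbf y)}P(\mathbf y)\qquad(\mathbf y\in\cG),\label{eq:b1}\\
\sum_{\mathbf y\in\cG}P(\mathbf y)\exp\Big(tE+s\beta(\mathbf y)-\frac{t\,h(s)}2+\frac{C_0t}{w^2}\Big)\ge e^{10}.\label{eq:b2}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

We compare $h$ with \emph{model gaps} $\tilde h$ of two kinds. Each comes with a set $\cA$ and an exponent $\vartheta$.
\begin{enumerate}[(a)]
\item $\tilde h(s)=c\min_{a\in\cA}|s-a|^{m_a}$, where $\cA\subset(0,\frac12)$ is finite and $m_a\in[2,\infty)$ are any given numbers. Here $\vartheta$ is computed from $\cA$ and these numbers by \eqref{eq:theta}.
\item $\tilde h(s)=c(s-\frac12)_+^2$, with $\cA=\{0,\frac12\}$ and $\vartheta=\frac12$.
\end{enumerate}
We always take $c$ small enough that $\tilde h\le1$ and $\sqrt{\tilde h}$ is $1$-Lipschitz. For $L\ge1$ and real $\tau\ge B$, put
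\[
\gamma_\tau=(B/\tau)^{1-\vartheta},\qquad w_\tau(s)^2=\frac{L}{\tilde h(s)+\gamma_\tau}.
\]
Note that $L/2\le w_\tau(s)^2\le L\tau/B$.

\begin{lemma}\label{lem:gen}
Fix a model gap and $L$. For all large $B$ there are $\delta>0$ and convex $C^1$ functions $g_\tau$ on $[0,1]$, $\tau\ge B$, such that
\begin{gather}
g_\tau''\ge w_\tau^2,\qquad g_\tau(s)\ge\delta\tau(s-\tfrac34)_+^2-\int_B^\tau\gamma_u\,du,\label{eq:g1}\\
\partial_\tau g_\tau(s)\le\tfrac14\tilde h(s)\one\{s\notin\operatorname{conv}\cA\}-\tfrac34\gamma_\tau,\qquad
|\partial_\tau g_\tau'(s)|\le\frac1{2w_\tau(s)}.\label{eq:g2}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

\begin{proposition}\label{prop:conv}
Under Setting~\ref{set}, suppose that $h\ge\tilde h$ for a model gap with exponent $\vartheta$. Then $\Delta_n\le Cn^\vartheta$ if $\vartheta>0$, and $\Delta_n\le C\log n$ if $\vartheta=0$, for all large $n$.
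\end{proposition}
\begin{proof}
Take $L\ge\max\{4C_0,2w_0^2,10^4\}$ and then a large integer $B$. Let
\[
\Phi_\tau(z)=\min_{s\in[0,1]}[sz+g_\tau(s)],
\]
so that $\Phi_\tau(z)=\log f_\tau(e^z)$ for the generator in the introduction. The \emph{radius} at $(z,\tau)$ is $w_\tau(s)$, where $s$ is the minimizer. We prove the following claim by induction on the integer $\tau\ge B$, with a constant $c_0>0$: for each $z_0$ there is a subprobability distribution $Q_{\tau,z_0}$ such that
\begin{equation}\label{eq:claim}
\Omega_\tau(z,Q_{\tau,z_0})\ge c_0e^{\Phi_\tau(z)}\quad\text{whenever $|z-z_0|$ is at most the radius at $(z_0,\tau)$.}
\end{equation}
For $\tau\le2B$ use the uniform distribution. Then $\Omega_\tau\ge|\cY|^{-2B}\min\{1,e^z\}$ and $\Phi_\tau(z)\le\min\{0,z\}+C$, which fixes $c_0$.

Let $\tau>2B$, and let $s$ and $w$ be the minimizer and the radius at $(z_0,\tau)$. Let $1\le t\le w^2$ and $|z'-z_0|\le2w$. The function $\sqrt L/w_\tau$ is $1$-Lipschitz, and $t\le L\tau/B$. Hence $w_{\tau'}(s')\ge0.8w$ for $|s'-s|\le5/w$ and $\tau-t\le\tau'\le\tau$. Consider the convex function $\varphi(s')=s'z'+g_{\tau-t}(s')$. By \eqref{eq:g2}, $\varphi'(s)$ differs from $z_0+g_\tau'(s)$ by at most $3w$. By the optimality of $s$, the derivative of $\varphi$ at $s$ in any feasible direction is therefore at least $-3w$. Also $\varphi''\ge0.64w^2$ within distance $5/w$ of $s$. So $\varphi$ attains its minimum within that distance, and the minimum is at least $\varphi(s)-8$. In particular, the radius at $(z',\tau-t)$ is at least $w/2$. By \eqref{eq:g2} and $L\ge4C_0$,
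\[
g_{\tau-t}(s)-g_\tau(s)\ge t\big(\tfrac34\gamma_\tau-\tfrac14\tilde h(s)\big)\ge t\big(C_0/w^2-\tfrac12h(s)\big).
\]
We conclude that
\begin{equation}\label{eq:step}
\Phi_{\tau-t}(z')\ge sz'+g_\tau(s)-\tfrac12t\,h(s)+C_0t/w^2-8.
\end{equation}

Let $Q$ be given by Lemma~\ref{lem:block} for $(s,w)$, and let $z_1,\dots,z_4$ be the points $z_0\pm w/2$ and $z_0\pm3w/2$. Define $Q_{\tau,z_0}$ as follows: draw a word $\mathbf y$ from $Q$, draw $i$ uniformly from $\{1,2,3,4\}$, and append a word drawn from $Q_{\tau-|\mathbf y|,z_i}$. This does not depend on the strategy.

Fix a strategy and $|z-z_0|\le w$. For each $\mathbf y\in\cG$, the point $z+\beta(\mathbf y)$ is within $w/2$ of some $z_i$. The words of $\cG$ have disjoint sets of continuations. By \eqref{eq:b1} and the induction hypothesis, the sum defining $\Omega_\tau$ is thus at least
\[
\frac{c_0}4\sum_{\mathbf y\in\cG}P(\mathbf y)\exp\big(tE+\Phi_{\tau-t}(z+\beta(\mathbf y))\big)
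\ge\frac{c_0e^2}4e^{sz+g_\tau(s)}\ge c_0e^{\Phi_\tau(z)},
\]
where the first inequality uses \eqref{eq:step} and \eqref{eq:b2}. This proves \eqref{eq:claim}.

Finally, put $\Gamma=\int_B^n\gamma_u\,du=o(n)$. Choose $A>0$ with $c_0e^A\ge2$, and take $z=z_0=-8(\Gamma+A)$. By \eqref{eq:g1}, for $s\le\frac78$ we have $sz+g_n(s)\ge\frac78z-\Gamma=z+A$. For $s\ge\frac78$ and large $n$ we have $sz+g_n(s)\ge z+\delta n/64-\Gamma\ge z+A$. Hence $\Omega_n(z,Q_{n,z})\ge2e^z$, and \eqref{eq:meta} gives $\Delta_n\le8(\Gamma+A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Upper bounds.} Since $h>0$ on $[\frac12,1]$, some model gap of kind (b) lies below $h$. This gives $\Delta_n\le C\sqrt n$. If $\cZ$ is finite and all orders are finite, use kind (a) with $\cA=\cZ$. At a sharp zero we may use its order, and at any other zero we may use any larger number. By Lemma~\ref{lem:zeros}, this gives all the stated upper bounds.

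\emph{Lower bounds.} For $R_{\mathrm{cr}}<R<\mathsf C$, codes without feedback attain error probability $O(n^{-1/2})e^{-nE}$ \cite{AWrc}. Hence $\Delta_n\ge\frac12\log n-C$. If $\cZ$ is infinite, then $\sM(\gamma)\ge c$ by \eqref{eq:M}, and Proposition~\ref{prop:ach} applies with $\gamma=cn^{-1/2}$.

Otherwise fix $a\in\cZ$. Let $m=m_a$ if $a$ is sharp, and let $2<m<m_a$ be arbitrary if it is not. By \eqref{eq:hH}, $\cS_\gamma$ contains a set of measure $c\gamma^{1/m}$ within distance $C\gamma^{1/m}$ of $a/(1-a)$. By \eqref{eq:M}, $\sM(\gamma)\ge c\gamma^{2/m}$. Taking $\gamma=cn^{-m/(2m-2)}$ gives $\Delta_n\ge cn^{(m-2)/(2m-2)}$. If $a$ is interior, this set stays at a fixed distance from $\rho_-$ and $\rho_+$. The formula
\[
-\chi(\rho)=\int_{\cS_\gamma}\frac{(\min\{\rho,u\}-\rho_-)(\rho_+-\max\{\rho,u\})}{\rho_+-\rho_-}\,du
\]
then gives $\sM(\gamma)\ge c\gamma^{1/m}$. Taking $\gamma=cn^{-m/(2m-1)}$ gives $\Delta_n\ge cn^{(m-1)/(2m-1)}$.
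\end{proof}

\section{Applications}\label{sec:app}

\subsection{The exact second-order term for three noise laws}
\begin{setting}\label{set:add}
Let $\cY$ be a finite abelian group, and let $\nu_1,\nu_2,\nu_3$ be strictly positive distributions on it. An input is a pair $(j,x)\in\{1,2,3\}\times\cY$, and the output is $x$ plus noise with law $\nu_j$. Given $E,R>0$, put
\[
\zeta_j(y)=-\log(|\cY|\nu_j(y))+R-E,\qquad h_j(s)=E+\log\E_{\nu_j}e^{s\zeta_j}.
\]
Assume that each $h_j$ has minimum zero, attained at $s_j$, where $0<s_1<s_2<s_3<\frac12$.
\end{setting}

By concavity and symmetry, the uniform distribution is optimal in \eqref{eq:h}. Thus $h=\min_jh_j$, and Remark~\ref{rem:verify} applies.

\begin{theorem}\label{thm:const}
Under Setting~\ref{set:add}, let $\sigma^2=h_2''(s_2)$ and $\bar s=(s_2-s_1)(s_3-s_2)/(s_3-s_1)$. Then
\[
-\log\epsilon_{\mathrm{fb}}(n,R)=n\Esp(R)+\frac{1+o(1)}{1-s_2}\Big(\frac{3\pi^2}{2}\,\sigma^2\bar s^{\,2}\,n\Big)^{1/3}.
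\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:const}.
\end{proof}

\begin{example}
Take $\cY=\mathbb Z_3$. Write a distribution near the uniform one as $v=(1+e)/3$, and let a bar denote the uniform average. Its divergence $R$ from the uniform distribution and its varentropy satisfy
\[
R=\tfrac12\overline{e^2}-\tfrac16\overline{e^3}+O(\|e\|^4),\qquad
\operatorname{Var}_v(\log v)=2R+\tfrac13\overline{e^3}+O(\|e\|^4).
\]
So for small $R$ there are positive distributions $v_1,v_2,v_3$ with divergence $R$ and distinct varentropies. For small $E$, choose $\rho_j>0$ such that $\nu_j\propto v_j^{1+\rho_j}$ satisfies $D(v_j\|\nu_j)=E$. As $E\to0$ we have $\rho_j^2\sim2E/\operatorname{Var}_{v_j}(\log v_j)$, so the $\rho_j$ are distinct and below $1$. At $s_j=\rho_j/(1+\rho_j)$ the tilt of $\nu_j$ is $v_j$, which gives $h_j(s_j)=h_j'(s_j)=0$. Since $h_j$ is convex, Setting~\ref{set:add} holds after relabeling. This channel has nine inputs and three outputs.
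\end{example}

\subsection{Exponents approaching one half}
\begin{theorem}\label{thm:all}
For every integer $k\ge2$ there are a finite channel and a rate as in Setting~\ref{set} for which $\Delta_n=\Theta(n^{(k-1)/(2k-1)})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

\subsection{Fixed generators}
We finish with the question left open in \cite[Section~4.3]{AZGYM}. As there, $\mathcal T^-$ is the class of $g\ge0$ with $x^2g''(x)+g(u)g(x/u)\le0$ for all $x,u>0$.

\begin{proposition}\label{prop:rigid}
Let $0<s<1$. Let $\psi\in C^4(\mathbb R)$ lie between two positive constants, with $\psi(0)=1$. If $f(x)=x^s\psi(\log x)$ satisfies $g=-x^2f''\in\mathcal T^-$, then $\psi\equiv1$.
\end{proposition}
\begin{proof}
We use two results of \cite[Theorem~4 and Appendix~E]{AZGYM}. First, $D_f$ is supermultiplicative over products. Second, $g(1)=\lambda(1-\lambda)$ for some $\lambda\in[0,\frac12]$, where $g/x^\lambda$ is nondecreasing and $g/x^{1-\lambda}$ is nonincreasing.

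The first result gives $(\E f(U))^n\le(\sup\psi)(\E U^s)^n$ for every finitely supported $U\ge0$ with mean $1$. Hence $\E f(U)\le\E U^s$. Give $U$ a small fixed atom at $x$, and place the remaining mass at $0$ and at a point tending to infinity. This yields $f(x)\le x^s$. So $\psi$ has a maximum at $0$, and $g(1)=s(1-s)-\psi''(0)\ge s(1-s)$.

Since $f(0+)=0$ and $f'(\infty)=0$, we have $f(x)=\int_0^\infty\min\{1,r\}\,g(xr)\,r^{-2}dr$. Thus $f$ inherits both monotonicity properties of $g$, and the bounds on $\psi$ force $\lambda\le s\le1-\lambda$. Together with $g(1)\ge s(1-s)$, this gives $s\in\{\lambda,1-\lambda\}$. Therefore $g/x^s$ is monotone. If it were not constant, the integral formula would make $\psi$ strictly monotone, which contradicts the maximum at $0$. So $g/x^s$ and $\psi$ are constant.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:zeros}}\label{app:zeros}
\begin{proof}
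By \eqref{eq:hH} we may work with $H$. Put
\[
A_y(\rho,p)=\sum_xp(x)W(y|x)^{\frac1{1+\rho}},\qquad F(\rho,p)=\sum_yA_y(\rho,p)^{1+\rho},\qquad H_p(\rho)=E+\rho R+\log F(\rho,p).
\]
Then $H=\min_pH_p\ge0$. The second derivative $H_p''$ is bounded on $[0,1]$, uniformly in $p$. Indeed, $F$ is bounded away from zero, the first two $\rho$-derivatives of $\log A_y$ are bounded when $A_y>0$, and $A\log^2A$ is bounded on $(0,1]$.

Let $H(\rho_0)=0$, with minimizer $p^*$. Then $\rho_0>0$ and $H_{p^*}'(\rho_0)=0$, so the pair $(\rho_0,p^*)$ determines $R$. Some rate below $R$ has an optimal order $\rho'\le1$. Optimal orders are nonincreasing in the rate, and we have just seen that distinct rates cannot share a positive one. Hence $\rho_0<1$, that is, $\cZ\subset(0,\frac12)$. Also $H(\rho_0+d)\le H_{p^*}(\rho_0+d)\le Cd^2$.

The function $H$ is definable in the real exponential field, which is o-minimal \cite{Wil}. In such a structure, a definable subset of the line is a finite union of points and intervals, and a definable function of one variable has one-sided limits \cite{vdD}. This proves parts 1 and 2.

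For part 3, let $A^*=A(\rho_0,p^*)$ and $\cY_0=\{y:A_y^*=0\}$. Let $\cX_0$ be the set of inputs that can produce an output in $\cY_0$. Let $p$ be optimal at $\rho=\rho_0+d$. Since $H_p\ge0$,
\[
H_p(\rho_0)\le H_p(\rho_0)+H_p(\rho_0+2d)\le2H_p(\rho)+Cd^2\le Cd^2.
\]
On the other hand, the optimality of $p^*$ and the strong convexity of $A^{1+\rho_0}$ on $[0,1]$ give
\[
F(\rho_0,p)-F(\rho_0,p^*)\ge c\sum_{y\notin\cY_0}(A_y(\rho_0,p)-A_y^*)^2+\sum_{y\in\cY_0}A_y(\rho_0,p)^{1+\rho_0}.
\]
Therefore $A(\rho_0,p)=A^*+O(|d|)$ and $\mu:=p(\cX_0)=O(|d|^{2/(1+\rho_0)})$.

Let $p'=p\one_{\cX\setminus\cX_0}+\mu p^*$. The vector $A(\rho,p')$ vanishes on $\cY_0$ and equals $A^*+O(|d|)$. Hence $\nabla_pF(\rho,p')=\nabla_pF(\rho_0,p^*)+O(|d|)$. By optimality, $\langle\nabla_pF(\rho_0,p^*),p'-p\rangle\le0$. By convexity in $p$,
\[
F(\rho,p')-F(\rho,p)\le\langle\nabla_pF(\rho,p'),p'-p\rangle\le C|d|\mu\le C|d|^{2+c},
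\]
where the last step uses $\rho_0<1$.

Let $H_1$ be the minimum of $H_p$ over the polytope $\{p:p(\cX_0)=0,\ A(\rho_0,p)\ge A^*/2\}$. We have shown that $H=H_1+O(|d|^{2+c})$, and that $H=H_1$ near $\rho_0$ if $\cY_0$ is empty. On this polytope $H_p(\rho)$ is jointly analytic, so $H_1$ is subanalytic. On each side of $\rho_0$ it therefore either vanishes identically or is asymptotic to a positive multiple of a power of $|d|$ \cite{BM}. Consequently, on each side, $H$ is either $\Theta(d^2)$ or $O(|d|^{2+c})$. So zeros of order $2$ are sharp. If $W$ is strictly positive, then $\cY_0$ is empty and every isolated zero is sharp.
\end{proof}

\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}
\begin{proof}
For each $\rho\in\cS_\gamma$ fix an optimal input distribution $p_\rho$, and put
\[
r_\rho(x,y)=\frac{W(y|x)^{1/(1+\rho)}}{\sum_{x'}p_\rho(x')W(y|x')^{1/(1+\rho)}},\qquad \xi_\rho=\log r_\rho-R,
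\]
with $r_\rho=0$ where the denominator vanishes. Then $\sum_xp_\rho(x)r_\rho(x,y)\le1$ for every $y$. Under $p_\rho\times W$,
\begin{equation}\label{eq:mgf}
\E e^{-\rho\xi_\rho}=e^{-E+H(\rho)}.
\end{equation}
Take $\gamma_0\le E/2$ with $\cS_{\gamma_0}\subset(0,1)$. Markov's inequality and \eqref{eq:mgf} give $\Pr(\xi_\rho<E/4)\le e^{-E/4}$. Since $\E r_\rho\le|\cY|$, the event $\{E/4\le\xi_\rho\le C\}$ has probability at least $c$. Let $\widetilde\Pr$ be the law tilted by $e^{-\rho\xi_\rho}$. It follows that $\widetilde\Pr(\xi_\rho\ge c_1)\ge c_1$ for some $c_1\in(0,1)$ independent of $\rho$ and $\gamma$. With $c_2=c_1^2/4$, this implies
\begin{equation}\label{eq:gain}
\widetilde\E\exp\big(-\tfrac12c_1d\,\one\{\xi_\rho\ge c_1\}\big)\le e^{-c_2d}\qquad(0\le d\le1).
\end{equation}

Write $\sM=\sM(\gamma)$, and define
\[
K=\gamma(1+2\chi/\sM),\qquad \Psi_\tau(v)=\min_{\rho\in[\rho_-,\rho_+]}[\rho v+\tau K(\rho)].
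\]
Then $K(\rho_\pm)=\gamma$, $\min K=-\gamma$ and $0\le K''\le2\gamma/\sM$. By \eqref{eq:M} and the hypothesis, $|K'|\le2\gamma|\cS_\gamma|/\sM\le6/\sqrt{C_1}$. Since $K$ is affine on the gaps of $\cS_\gamma$, the minimum defining $\Psi_\tau(v)$ is attained in $\cS_\gamma$.

\emph{The code.} Every message has a state $v$, initially $0$. When $\tau$ uses remain, the message takes a minimizer $\rho\in\cS_\gamma$ for $\Psi_\tau(v)$ and draws its symbol $X$ from $p_\rho$, using its own independent randomness. On seeing the output $Y$, it replaces $v$ by $v-\xi_\rho(X,Y)$. A state equal to $+\infty$ stays there. The transmitter sends the symbols of the true message, and the decoder chooses a message with the least final state.

Condition on the outputs and on the randomness of the true message. The final state $\bar v$ of any other message then satisfies $\E e^{-\bar v}\le e^{-nR}$. Since $M-1\le e^{nR}$, the union bound and Markov's inequality bound the error probability by
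\[
\E\min\{1,e^{v_n}\}\le\E e^{\Psi_0(v_n)},
\]
where $v_n$ is the final state of the true message. Some realization of the randomness is a deterministic feedback code that does as well. Since $\Psi_n(0)=-n\gamma$, it remains to prove, for $1\le\tau\le n$ and the chosen minimizer $\rho$, that
\begin{equation}\label{eq:bell}
\E e^{\Psi_{\tau-1}(v-\xi_\rho)}\le e^{-E+\Psi_\tau(v)}.
\end{equation}

\emph{The one-step bound.} Put $d=0$ if $\rho=\rho_-$, and $d=\min\{\rho_+-\rho,\,2\gamma/c_2\}$ otherwise. If $d>0$, then $v+\tau K'(\rho)=0$. In the definition of $\Psi_{\tau-1}(v-\xi_\rho)$, use the order $\rho+d$ when $\xi_\rho\ge c_1$, and the order $\rho$ otherwise. Taylor's formula gives
\[
\Psi_{\tau-1}(v-\xi_\rho)\le\Psi_\tau(v)-\rho\xi_\rho-K(\rho)-d\Big(c_1-\|K'\|_\infty-\frac{n\gamma d}{\sM}\Big)\one\{\xi_\rho\ge c_1\}.
\]
Here $n\gamma d/\sM\le2/(c_2C_1)$. For large $C_1$, the expression in parentheses is at least $c_1/2$, and $\|K'\|_\infty\le c_2$. By \eqref{eq:mgf} and \eqref{eq:gain}, inequality \eqref{eq:bell} follows if $\gamma-K(\rho)\le c_2d$. When $d=2\gamma/c_2$, this holds because $K\ge-\gamma$. In the other cases $K(\rho+d)=\gamma$, and it holds because $|K'|\le c_2$.
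\end{proof}

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}
\begin{proof}
Fix a compact interval $\cJ\subset(0,\frac12)$ with $\cZ$ in its interior. For a strictly positive $q$, define on the support of $W$
\begin{equation}\label{eq:V}
\zeta(x,y)=\log\frac{q(y)}{W(y|x)}+R-E,\qquad V(y|x)=W(y|x)\,e^{E+s\zeta(x,y)-h_x(s,q)}.
\end{equation}
Then $V$ is a channel.

Suppose first that $s\notin\cJ$, so that $h(s)\ge c$. Mix $q_s$ with a small fixed amount of the uniform distribution to get $q$ with $h_x(s,q)\ge\frac34h(s)$ for all $x$. Then $\zeta$ is bounded. Take a fixed length $t\ge40/c$ and $Q=q^{\otimes t}$. Let $\cG$ consist of all words of length $t$ with positive probability, and let $\beta=\sum_{i\le t}\zeta(x_i,y_i)$. Then \eqref{eq:b1} is an equality, and the sum in \eqref{eq:b2} is at least $e^{th(s)/4}\ge e^{10}$. The remaining conditions hold for large $w_0$.

From now on $s\in\cJ$. Let $k\ge2$ be a power of two, to be chosen at the end, and put
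\[
q=(1-1/k)q_s+\frac1{k|\cY|},\qquad \eta(x)=h_x(s,q)+1/k,\qquad \bar\zeta(x)=\sum_yV(y|x)\zeta(x,y).
\]
Then $\eta(x)\ge h(s)\ge0$. Constants below depend only on $W$ and $R$. We have $V(y|x)\le Cq(y)^s$ and $|\zeta(x,y)|\le C+\log(1/q(y))$. So $\zeta$ has a uniformly bounded exponential moment under $V(\cdot|x)$. In particular $\bar\zeta$ is bounded, and for some $d_0>0$,
\begin{equation}\label{eq:cgf}
h_x(s+d,q)-h_x(s,q)=\log\E_{V(\cdot|x)}e^{d\zeta}\le d\bar\zeta(x)+Cd^2\qquad(|d|\le d_0).
\end{equation}

\emph{Step 1: a large drift requires poor inputs or atypical outputs.} Fix $b<1$ with $1+b>\max_{s\in\cJ}1/(1-s)$, and let $\phi(u)=\min\{|u-1|^2,|u-1|^{1+b}\}$. For an input distribution $p$, put $u(y)=(pV)(y)/q(y)$. We claim that
\begin{equation}\label{eq:drift}
(\E_p\bar\zeta)^2\le C\Big(\E_p\eta+\sum_yq(y)\phi(u(y))\Big).
\end{equation}
Let $s'=s+d$ with $|d|\le d_0$. Define $V'$ and $u'$ as above, with $s'$ in place of $s$ and the same $q$. Using $\log t\le t-1$ and then Young's inequality,
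\[
\E_p[h_X(s',q_{s'})-h_X(s',q)]\le\sum_yqu'\Big(\frac{q_{s'}}q\Big)^{s'}-1\le\sum_yq\,\big[(1-s')u'^{\frac1{1-s'}}+s'-u'\big].
\]
For small $d_0$ the last bracket is at most $C\phi(u')$. The functions $u$ and $u'$ have the same support, and on it $|\log(u'/u)|\le|d|(C+\log(1/q))$. Consider two cases, decreasing $d_0$ if necessary.
\begin{itemize}
\item If $u\le2q^{-1/4}$, then $q|u'-u|^2\le Cd^2$. Hence $q\phi(u')\le C(q\phi(u)+d^2)$.
\item If $u>2q^{-1/4}$, then $u'\le Cu^{1+4d_0}$. By the choice of $b$, the bracket is at most $Cu^{1+b}\le C\phi(u)$.
\end{itemize}
Since $h_x(s',q_{s'})\ge0$, these bounds and \eqref{eq:cgf} give
\[
0\le\E_p\eta+d\,\E_p\bar\zeta+Cd^2+C\sum_yq\phi(u).
\]
Taking $d=-c\,\E_p\bar\zeta$ with $c$ small proves \eqref{eq:drift}.

\emph{Step 2: the stopping rule.} Let $\kappa\ge1$ be a large constant. The dyadic intervals of $\{1,\dots,k\}$ are the whole set and the sets obtained from it by repeated halving. For a dyadic interval $I$ and an output symbol $y$, put
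\[
\lambda_I=\kappa\Big(1+\log\frac k{|I|}\Big),\quad N=\sum_{t\in I}\one\{y_t=y\},\quad \bar N=\sum_{t\in I}V(y|x_t),\quad N_0=|I|q(y),\quad \varepsilon=\frac12\sqrt{\frac{\lambda_I}{N_0+\lambda_I}}.
\]
Call $I$ \emph{rich} if one of the following holds:
\[
\text{(R1)}\ \ \sum_{t\in I}\eta(x_t)\ge\lambda_I,\qquad\qquad
\text{(R2)}\ \ |N-N_0|\ge\varepsilon N_0+\lambda_I/\varepsilon\ \text{ for some }y.
\]
Call $I$ \emph{typical} if
\[
|N-\bar N|\le\varepsilon\bar N+\lambda_I/\varepsilon\ \text{ for all }y,\qquad
\Big|\sum_{t\in I}\big(\zeta(x_t,y_t)-\bar\zeta(x_t)\big)\Big|\le\lambda_I\sqrt{|I|}/d_0.
\]

Let $\widetilde P$ be the output law when the strategy is run over $V$. Successive conditioning gives $\widetilde\E\exp(\pm\varepsilon(N-\bar N)-\varepsilon^2\bar N)\le1$. Together with \eqref{eq:cgf} for $d=\pm d_0/\sqrt{|I|}$, this shows that $I$ fails to be typical with probability at most $Ce^{-\lambda_I}$. For large $\kappa$, all dyadic intervals are therefore typical with $\widetilde P$-probability at least $\frac12$. In the same way, (R2) has probability at most $2|\cY|e^{-\lambda_I}$ under $q^{\otimes k}$.

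Let $T$ be the first time that is the right endpoint of a rich interval, with $T=k$ if there is none. This is a stopping time. Let $\cG$ be the set of stopped words $y^T$ of positive probability in which all dyadic subintervals of $\{1,\dots,T\}$ are typical. Then $\cG$ is prefix-free and $\widetilde P(\cG)\ge\frac12$.

Suppose $I$ is typical and not rich. Then $|\bar N-N_0|\le\varepsilon(\bar N+N_0)+2\lambda_I/\varepsilon$, which gives
\[
|\bar N-N_0|\le10\sqrt{\lambda_I(N_0+\lambda_I)}.
\]
Let $p$ be the empirical input distribution on $I$, so that $u(y)=\bar N/N_0$. If $N_0\ge\lambda_I$, then $q|u-1|^2\le C\lambda_I/|I|$. If $N_0<\lambda_I$, then $q\ge1/(k|\cY|)$ gives $q|u-1|^{1+b}\le C\lambda_I^2(k/|I|)^b/|I|$. By \eqref{eq:drift} and typicality,
\[
\Big|\sum_{t\in I}\zeta(x_t,y_t)\Big|\le C\lambda_I\sqrt k\,(|I|/k)^{(1-b)/2}.
\]
The set $\{1,\dots,T-1\}$ is a disjoint union of dyadic intervals of distinct lengths, and none of them is rich. Since $b<1$, the bounds above sum to at most $C\kappa\sqrt k$. The last step contributes at most $C+\log k$. Hence, on $\cG$,
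\begin{equation}\label{eq:osc}
\Big|\sum_{t\le T}\zeta(x_t,y_t)\Big|\le C\kappa\sqrt k.
\end{equation}

\emph{Step 3: the output distribution.} Condition (R2) depends only on the outputs. We may therefore define, independently of the strategy,
\[
Q(y^t)=\frac{q^{\otimes t}(y^t)}3\Big[\one\{t=k\}+\sum_{I:\,\max I=t}\frac{|I|^2}{2k^2}\Big(1+\frac{e^{\lambda_I}}{2|\cY|}\one\{I\text{ satisfies (R2)}\}\Big)\Big],\qquad1\le t\le k.
\]
Its total mass is at most $1$, because $\sum_I(|I|/k)^2\le2$.

Let $\mathbf y\in\cG$. If no interval is rich, put $\beta_0=-\log3$. Otherwise choose a rich interval $I$ ending at $T$, and put
\[
\beta_0=\log\frac{|I|^2}{12|\cY|k^2}+\lambda_I\one\{I\text{ satisfies (R2)}\}.
\]
In each case $Q(\mathbf y)\ge e^{\beta_0}q^{\otimes T}(\mathbf y)$. So \eqref{eq:b1} holds with $\beta=\beta_0+\sum_{t\le T}\zeta(x_t,y_t)$. By \eqref{eq:osc}, $|\beta|\le C_2\kappa\sqrt k$ for a constant $C_2\ge1$. By \eqref{eq:V} and $\eta\ge h(s)$,
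\[
P(\mathbf y)\,e^{TE+s\beta-Th(s)/2}\ge\widetilde P(\mathbf y)\exp\Big(\frac12\sum_{t\le T}\eta(x_t)-1+s\beta_0\Big).
\]
If a rich interval $I$ was chosen, the last exponent is at least $(\min\cJ)\lambda_I-C(1+\log(k/|I|))$. Fix $\kappa$ so large that this is at least $11$. If no interval is rich, then $T=k$ and the exponent is at least $-2$.

Finally, let $k$ be the largest power of two with $C_2\kappa\sqrt k\le w$. For large $w_0$ we have $2\le k\le w^2$. Take $C_0=26C_2^2\kappa^2$, so that $C_0k/w^2\ge13$. Every term of \eqref{eq:b2} is then at least $e^{11}\widetilde P(\mathbf y)$, and the sum is at least $e^{11}/2>e^{10}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}
\begin{proof}
Let $s_*$ be the midpoint of $\operatorname{conv}\cA$, and define
\[
g_\tau(s)=\int_{s_*}^s(s-u)w_\tau(u)^2du+\delta\tau(s-\tfrac34)_+^2-\int_B^\tau\gamma_u\,du.
\]
This satisfies \eqref{eq:g1}. Write $\gamma=\gamma_\tau$ and $\omega=\gamma/(\tilde h+\gamma)^2$. Then $0\le\partial_\tau w_\tau^2\le L\omega/\tau$. Put $\tilde h_{\mathrm{out}}(s)=\tilde h(s)\one\{s\notin\operatorname{conv}\cA\}$. We show that
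\begin{equation}\label{eq:omega}
\int_{s_*}^s(s-u)\omega(u)\,du\le\frac{C\tau}B\big(\gamma+\tilde h_{\mathrm{out}}(s)\big),\qquad
\int_0^1\omega\le\frac{C\tau}B\sqrt\gamma,
\end{equation}
where $C$ depends only on the model gap. For kind (b), both bounds follow from $\omega\le1/\gamma=\gamma\tau/B$.

For kind (a), we have $\omega\le\sum_a\omega_a$, where $\omega_a(u)=\gamma/(c|u-a|^{m_a}+\gamma)^2$. By scaling,
\[
\int\omega_a\le C\gamma^{1/m_a-1},\qquad \int|u-a|\,\omega_a(u)\,du\le C\gamma^{2/m_a-1}.
\]
The definition of $\vartheta$ implies that $\gamma^{2/m_a-2}\le\tau/B$ for every $a$, and that $\gamma^{1/m_a-2}\le\tau/B$ for interior $a$. Since $m_a\ge2$, the former gives the second bound in \eqref{eq:omega}. The latter controls the contribution of interior points to the first bound. If $a$ is extreme and $u$ lies between $s_*$ and $s$, then
\[
|s-u|\le C\big(|u-a|+\tilde h_{\mathrm{out}}(s)^{1/m_a}\big).
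\]
Indeed, if $s$ is on the same side of $s_*$ as $a$, or if $a=s_*$, this is the triangle inequality. Otherwise $|u-a|\ge c$. The contribution of $a$ is therefore at most
\[
C\gamma^{2/m_a-1}\big(1+(\tilde h_{\mathrm{out}}/\gamma)^{1/m_a}\big)\le C\gamma^{2/m_a-2}(\gamma+\tilde h_{\mathrm{out}}).
\]
This proves \eqref{eq:omega}.

Since $\sqrt\gamma\le\sqrt L/w_\tau$, for large $B$ the first term of $g_\tau$ contributes at most $(\gamma+\tilde h_{\mathrm{out}})/8$ to $\partial_\tau g_\tau$, and at most $1/(4w_\tau)$ to $|\partial_\tau g_\tau'|$. On $[\frac34,1]$ the functions $\tilde h_{\mathrm{out}}$ and $1/w_\tau$ are bounded below, uniformly in $\tau$. So for small $\delta$ the second term obeys the same bounds. This proves \eqref{eq:g2}.
\end{proof}

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}
Put $\Gamma_\tau=(\frac32\pi^2\sigma^2\bar s^2\tau)^{1/3}$ and $\ell_\tau=\Gamma_\tau/\bar s$. Then $\dot\Gamma_\tau=\pi^2\sigma^2/(2\ell_\tau^2)$, where the dot is the derivative in $\tau$. Let $\widetilde\E_{j,s}$ denote expectation under $\nu_j$ tilted by $e^{s\zeta_j}$. Under $\widetilde\E_{2,s_2}$, the variable $\zeta_2$ has mean zero and variance $\sigma^2$. Fix a small $\epsilon>0$.

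\subsection{Achievability}
\begin{proof}
Consider a walk $z_t$ that starts at $z_0=-(1-\epsilon)\Gamma_n/(1-s_2)$. At each step it selects a law $j$ and moves by $\zeta_j$ of the resulting noise. It selects $j=2$ as long as
\[
-\frac{\Gamma_\tau}{s_3-s_2}<z_t<\frac{\Gamma_\tau}{s_2-s_1},\qquad \tau=n-t.
\]
This window has length $\ell_\tau$. After a first exit at the top the walk uses $j=1$ to the end, and after a first exit at the bottom it uses $j=3$. Let $\tau^*\ge0$ be the time remaining at exit. At that moment $s_jz_t\le s_2z_t-\Gamma_{\tau^*}$ for the newly selected $j$. Let $\psi(z)=\min\{e^{s_1z},e^{s_3z}\}$. Since $h_j(s_j)=0$ for each $j$,
\[
e^{nE}\E\psi(z_n)\le e^{s_2z_0}\,\widetilde\E_{2,s_2}e^{-\Gamma_{\tau^*}}.
\]

Let $\epsilon'>0$. For large $\ell$, a walk with bounded, centered i.i.d.\ steps of variance $\sigma^2$ stays in an interval of length $\ell$ for $t$ steps with probability at most
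\[
C_{\epsilon'}\exp\big(-(1-3\epsilon')\pi^2\sigma^2t/(2\ell^2)\big),
\]
from any starting point. To see this, center the interval at $0$. The function $\cos((1-\epsilon')\pi z/\ell)$ is bounded below on it and is positive within one step of it. By Taylor's formula, one step multiplies its expectation by at most $1-(1-3\epsilon')\pi^2\sigma^2/(2\ell^2)$.

Divide the block into a large fixed number of equal parts, and apply this bound on each part with its largest window. The resulting Riemann sums of $\dot\Gamma$ show that $\tau^*=\tau$ has tilted probability at most $\exp(\Gamma_\tau-\Gamma_n+o(n^{1/3}))$, uniformly in $\tau$. Thus, for large $n$,
\begin{equation}\label{eq:walk}
e^{nE}\E\psi(z_n)\le e^{s_2z_0-(1-\epsilon)\Gamma_n}=e^{z_0}.
\end{equation}

Now give each message i.i.d.\ uniform symbols $x_t\in\cY$. Each message runs the walk on its apparent noise $y_t-x_t$, and this determines its choices of $j$. The decoder picks a message with the least final state. For a false message the apparent noise is uniform and independent of the true noise. The uniform law has density $e^{z_n-z_0+n(E-R)}$ with respect to the true noise law. Since $e^z/\psi(z)$ is increasing, \eqref{eq:walk} shows that the final state $\bar z_n$ of a false message satisfies
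\[
e^{nR}\Pr(\bar z_n\le z)=e^{nE-z_0}\E\big[e^{z_n}\one\{z_n\le z\}\big]\le e^z/\psi(z).
\]
Because $s_3<\frac12$, we have $\min\{1,e^z/\psi(z)\}\le\psi(z)$. By the union bound, the error probability is at most $\E\psi(z_n)\le e^{-nE+z_0}$. Hence $\Delta_n\ge(1-\epsilon)\Gamma_n/(1-s_2)$.
\end{proof}

\subsection{Converse}
\begin{proof}
With $Q$ uniform, we have the recursion $\Omega_\tau(z)=\min_je^E\E_{\nu_j}\Omega_{\tau-1}(z+\zeta_j)$. Put $\alpha_\tau=\pi/\ell_\tau$, so that $\dot\Gamma_\tau=\sigma^2\alpha_\tau^2/2$. Define $\chi_\tau$ on $[0,1]$ by
\[
\chi_\tau''(s)=\frac1{(s-s_2)^2+\alpha_\tau^2},\qquad \chi_\tau(s_1)=\chi_\tau(s_3)=0.
\]
Let $\Lambda$ be affine on each side of $s_2$, with $\Lambda(s_1)=\Lambda(s_3)=0$ and $\Lambda(s_2)=-1$. The positive functions $\chi_\tau''/\Gamma_\tau$ and $\partial_\tau\chi_\tau''/\dot\Gamma_\tau$ both converge weakly to a point mass of size $1/\bar s$ at $s_2$. So $\chi_\tau/\Gamma_\tau$ and $\partial_\tau\chi_\tau/\dot\Gamma_\tau$ converge uniformly to $\Lambda$. Moreover,
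\begin{equation}\label{eq:chi}
\partial_\tau\chi_\tau(s)\le C\tau^{-2/3}\operatorname{dist}(s,[s_1,s_3]).
\end{equation}

Choose a neighborhood $U$ of $s_2$ on which $h_1$ and $h_3$ are bounded away from zero, and on which
\[
(1+\epsilon/2)\Lambda\le-1,\qquad \widetilde\E_{2,s}\zeta_2^2\le(1+\epsilon/4)\sigma^2,\qquad
h_2(s)\ge\frac{1+\epsilon/2}{1+\epsilon}\cdot\frac{\sigma^2(s-s_2)^2}2.
\]
Choose a model gap $\tilde h=c\operatorname{dist}(s,\{s_1,s_3\})^2$ with $\tilde h\le h$ outside $U$. Here $\gamma_\tau=B/\tau$. Let $g_\tau$ be given by Lemma~\ref{lem:gen}, and put
\[
\hat g_\tau=(1+\epsilon)\chi_\tau+g_\tau,\qquad \hat\Phi_\tau(z)=\min_{s\in[0,1]}[sz+\hat g_\tau(s)].
\]

Let $s$ be the minimizer at $(z,\tau)$, and put $G=(1+\epsilon)\chi_\tau''(s)+w_\tau(s)^2\ge L/2$. In this paragraph, $o(1)$ denotes terms that are uniformly small once $L$, and then $\tau$, are large. Within distance $C/G$ of $s$ we have $\hat g_{\tau-1}''\ge(1-o(1))G$. Also $\hat g_\tau'(s)-\hat g_{\tau-1}'(s)=o(1)$. The convexity argument used for \eqref{eq:step} then gives
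\[
\hat\Phi_{\tau-1}(z+\zeta_j)\ge s(z+\zeta_j)+\hat g_{\tau-1}(s)-\frac{\zeta_j^2+o(1)}{2G}.
\]
By Jensen's inequality, $e^E\E_{\nu_j}e^{\hat\Phi_{\tau-1}(z+\zeta_j)}\ge e^{\hat\Phi_\tau(z)}$ holds provided that
\begin{equation}\label{eq:sub}
\hat g_\tau(s)-\hat g_{\tau-1}(s)+\frac{\widetilde\E_{j,s}\zeta_j^2+o(1)}{2G}\le h_j(s).
\end{equation}
We check this in three cases, using \eqref{eq:g2} in each.
\begin{itemize}
\item If $s\in U$ and $j=2$, the left side is at most
\[
-\dot\Gamma_\tau+\frac{1+\epsilon/2}{1+\epsilon}\cdot\frac{\sigma^2}2\big((s-s_2)^2+\alpha_\tau^2\big)\le h_2(s).
\]
\item If $s\in U$ and $j\ne2$, the left side is at most $C/L\le h_j(s)$.
\item If $s\notin U$, the fraction in \eqref{eq:sub} is at most $(\tilde h+\gamma_\tau)/4$ for large $L$. By \eqref{eq:chi}, the same bound holds for $(1+\epsilon)(\chi_\tau-\chi_{\tau-1})$ when $\tau$ is large. So the left side is at most $\tilde h(s)\le h_j(s)$.
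\end{itemize}
Induction from a large fixed $\tau$ now gives $\Omega_n(z)\ge c\,e^{\hat\Phi_n(z)}$ for all $z$.

By \eqref{eq:g1}, $\hat g_n\ge(1+\epsilon)\Gamma_n\Lambda-o(n^{1/3})$. Take $z=-(1+2\epsilon)\Gamma_n/(1-s_2)$. The piecewise affine function
\[
(1+2\epsilon)\frac{1-s}{1-s_2}+(1+\epsilon)\Lambda(s)
\]
is positive at $0$, $s_2$ and $1$, hence on all of $[0,1]$. Therefore $\hat\Phi_n(z)-z\to\infty$, and \eqref{eq:meta} gives $\Delta_n\le(1+2\epsilon)\Gamma_n/(1-s_2)$ for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\begin{proof}
For a channel, let $\mathsf c(x)=xE_0(1/x)$, $x>0$. This is its R\'enyi capacity of order $x/(1+x)$. The function $\mathsf c$ is additive over products of channels, and $e^{\mathsf c}$ is additive over sums of channels with disjoint alphabets \cite{NakD}. We use two building blocks.
\begin{itemize}
\item The $N$-ary erasure channel with erasure probability $e^{-\lambda}$ has
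\[
\mathsf c(x)=-x\log\big(e^{-\lambda}+(1-e^{-\lambda})N^{-1/x}\big)\le\lambda x.
\]
As $N\to\infty$, this tends to $\lambda x$ with all derivatives, locally uniformly in $x,\lambda>0$.
\item The product of $N$ binary symmetric channels with crossover probability $\frac12-(2N)^{-1/2}$ has $\mathsf c(x)\to x/(1+x)$. The convergence is uniform on $(0,\infty)$, and locally uniform for all derivatives.
\end{itemize}

Let $\mu$ be the law of a sum of a Poisson$(1)$ number of independent standard exponential variables. Then $\int e^{-xt}\mu(dt)=e^{-x/(1+x)}$. Average the $k$-point and $2k$-point Gauss quadrature rules for the measure $e^{-2t}\mu(dt)$. The result has at least $2k$ distinct nodes $t_i>0$, with positive weights that we write as $p_ie^{-2t_i}$. It is exact on polynomials of degree less than $2k$, and it is not exact on $t^{2k}$. By the error formula for Gauss quadrature, it strictly underestimates the integral of $e^{-(x-2)t}$ for $x\ge0$, $x\ne2$, because all even derivatives of this function are positive. Hence
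\[
d(x)=\log\sum_ip_ie^{-xt_i}+\frac x{1+x}
\]
is negative on $[0,\infty)\setminus\{2\}$ and has a zero of order exactly $2k$ at $2$. It also tends to $-\infty$ as $x\to\infty$.

Fix $E>\max_it_i$, and let $t_i'$ be close to $t_i$. Form the sum, over all $i$, of $\lceil Np_i\rceil$ copies of the $N$-ary erasure channel with $\lambda=E-t_i'$. Let $W_N$ be the product of this sum with the second building block. Put $d_N(x)=\mathsf c(x)-\log N-Ex$, where $\mathsf c$ is computed for $W_N$.

Consider the map
\[
(t_i')_i\longmapsto\big(d_N(2),d_N'(2),\dots,d_N^{(2k-1)}(2)\big).
\]
As $N\to\infty$, it converges in $C^1$ near $(t_i)_i$. The limit vanishes at $(t_i)_i$. Up to a local diffeomorphism of the target, the limit is
\[
(t_i')_i\longmapsto\Big(\sum_ip_i(t_i')^je^{-2t_i'}\Big)_{0\le j<2k}.
\]
Its Jacobian has entries $p_ie^{-2t_i}(jt_i^{j-1}-2t_i^j)$. The polynomial in parentheses has degree exactly $j$, and there are at least $2k$ distinct nodes, so the rank is $2k$. By the inverse function theorem, we can choose $t_i'\to t_i$ so that all $2k$ coordinates vanish for large $N$.

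With this choice, $d_N^{(2k)}<0$ on a fixed neighborhood of $2$. Moreover, the bound $\mathsf c(x)\le\lambda x$ for the erasure channels gives, uniformly in $x>0$,
\[
d_N(x)\le\log\sum_ip_ie^{-xt_i'}+\frac x{1+x}+o(1).
\]
So $d_N\le-c$ outside that neighborhood when $N$ is large. Fix such an $N$, and take $R=\log N$. Then $H(\rho)=-\rho\,d_N(1/\rho)$ is nonnegative and $h(1)>0$. The only zero of $h$ is $s=\frac13$, and it is sharp of order $2k$. Remark~\ref{rem:verify} and Theorem~\ref{thm:main} now apply, with $\theta=(k-1)/(2k-1)$.
\end{proof}

\end{document}
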